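# Cross-validated screening for linear errors-in-variables models with arbitrarily correlated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene expression measurements are noisy, and shared processing steps can make the errors on different genes correlated. Corrected penalized marginal screening can select exactly the important variables of a linear errors-in-variables model whatever this correlation is. However, that guarantee requires a tuning parameter that depends on unknown quantities, and in practice cross-validation is used instead. In this paper, we determine which correlation structures cross-validation tolerates. For sufficiently sparse Gaussian models in which the unimportant covariates are uncorrelated with the outcome, we show that cross-validation with a fixed number of folds is selection consistent if and only if the covariance matrix of the observed unimportant covariates has effective rank $r\to\infty$. No other restriction on that matrix is needed. The largest number of folds that is safe for all such matrices is of order $\log r/\log\log r$. A single pervasive error component therefore destroys consistency, but we show that capping the size of the screening set restores it for every correlation structure of the errors. The main tool is a dimension-free maximal inequality for Gaussian vectors, proved by exchangeability.

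## 1 Introduction

When thousands of genes are measured on one array, a fault in preparing the array affects many of them at once. Methods for finding the genes related to an outcome should therefore allow for strongly dependent measurement errors. A standard framework is the linear errors-in-variables (EIV) model

$$
\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon,\qquad \mathbf W=\mathbf X+\mathbf U. \tag{1}
$$

Here $\mathbf y\in\mathbb R^n$ and $\mathbf W\in\mathbb R^{n\times p}$ are observed, the rows of $\mathbf U$ have covariance matrix $\Sigma_u$, and $\boldsymbol\beta_0$ has a small support $\mathcal S$.

For this model, Nghiem et al. (2023) proposed corrected penalized marginal screening (PMSc), which adapts the marginal bridge estimator of Huang et al. (2008). Their Theorem 2 states that PMSc recovers $\mathcal S$ under partial orthogonality, with no assumption on the correlation of the errors, for a suitable deterministic tuning parameter. Their implementation uses five-fold cross-validation. It made almost no selection errors in their simulations with weakly correlated true covariates, even when all the measurement errors were correlated. We ask whether the freedom from assumptions on $\Sigma_u$ survives cross-validation and, if not, what exactly must be assumed.

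Classical results give reasons for doubt. In fixed dimension, cross-validation with a conventional split ratio overfits with positive probability (Shao, 1993; Zhang, 1993), and the lasso tuned for prediction is also inconsistent for selection (Leng et al., 2006). Feng and Yu (2019) obtained a restricted form of consistency in high dimensions, using a vanishing training fraction and a sparse eigenvalue condition. Lei (2020) replaced minimization by a test, while Chetverikov et al. (2021) established estimation rates for the cross-validated lasso. Closest in mechanism to our work is the change-point analysis of Zou et al. (2020), where an even split suffices because a superfluous parameter chosen from many candidates has a diverging validation cost. None of these results covers arbitrary dependence, under which a large group of selected variables can behave like a single variable.

In this paper, we show that for PMSc the answer is governed by the effective rank $r$ of the covariance matrix of the unimportant columns of $\mathbf W$. We bound the probability of a selection error under $K$-fold cross-validation, and prove a converse for every sequence of covariance matrices with bounded $r$. We also find the order of the largest safe $K$, and give a modification that is consistent for every correlation structure of the errors. The main difficulty is that the relevant thresholds may be only of order $\sqrt{\log r}$ standard errors, with $r$ growing arbitrarily slowly relative to $p$. A union bound over the models on the solution path is then too expensive. Lemma 2 replaces it by a bound that does not involve the dimension.

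Section 2 defines the procedure and states the main results. Section 3 treats homogeneous measurement errors, and Section 4 concludes. Proofs are in Appendix A.

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\lambda_{\max}$ for the largest eigenvalue, $|A|$ for the cardinality of a set, and $\bar\Phi$ for the standard normal upper tail. The effective rank of a covariance matrix is its trace divided by its largest eigenvalue.

## 2 Cross-validated corrected marginal screening

Assume that the diagonal elements $\sigma_j^2$ of $\Sigma_u$ are known. For a set $I$ of observations, let

$$
\hat\xi_j(I)=\frac1{|I|}\sum_{i\in I}W_{ij}y_i,\qquad V_j(I)=\frac1{|I|}\sum_{i\in I}W_{ij}^2-\sigma_j^2 .
$$

Split the sample, independently of the data, into $K$ folds of equal size. The superscript $(k)$ refers to fold $k$, the superscript $(-k)$ to its complement, and no superscript to the full sample.

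Fix $0<\alpha<1$. The PMSc coefficient $\hat\beta_j(\lambda)$ minimizes

$$
V_jb^2-2\hat\xi_jb+\lambda|b|^\alpha ,
$$

and the screening set is $\hat{\mathcal Q}(\lambda)=\{j:\hat\beta_j(\lambda)\ne0\}$. We set the coefficient to zero in case of a tie or if $V_j\le0$. Up to scaling and an additive constant, the cross-validation criterion of Nghiem et al. (2023) is

$$
\mathrm{CV}(\lambda)=\frac1K\sum_{k=1}^K\sum_{j=1}^p\Big\{V_j^{(k)}\hat\beta_j^{(-k)}(\lambda)^2-2\hat\xi_j^{(k)}\hat\beta_j^{(-k)}(\lambda)\Big\}. \tag{2}
$$

Because (2) has jumps, we let $\hat\lambda$ be any value at which it is within $n^{-2}$ of its infimum over $\lambda\ge0$. The selected set is $\hat{\mathcal Q}_{\rm CV}=\hat{\mathcal Q}(\hat\lambda)$.

### 2.1 Selection consistency

Let $s=|\mathcal S|\ge1$ and $m=p-s\ge1$. Write $v_j=\mathrm{Var}(X_{ij})$, $\xi_j=\mathrm{Cov}(X_{ij},y_i)$ and $\sigma_y^2=\mathrm{Var}(y_i)$, and define

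$$
\delta_n=\sigma_y\{\log(np)/n\}^{1/2},\qquad B_n=s\log(np)\,\delta_n^{2-2\alpha}.
$$

All parameters other than $\alpha$ and a constant $C_0$ may depend on $n$. We use four conditions.

**(C1)** The observations are iid, and $X_i\sim N(0,\Sigma_x)$, $U_i\sim N(0,\Sigma_u)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are mutually independent.

**(C2)** For all $j$, $v_j\ge1/C_0$ and $v_j+\sigma_j^2\le C_0$.

**(C3)** $1/C_0\le|\xi_j|\le C_0$ for $j\in\mathcal S$, and $\xi_j=0$ for $j\notin\mathcal S$.

**(C4)** $K\ge2$ divides $n$, and $K\delta_n\to0$.

Condition (C1) is a random design, as in the simulations of Nghiem et al. (2023); their theory uses a fixed design and sub-Gaussian errors. Condition (C2) restricts only variances, so both covariance matrices may be singular. Condition (C3) is an exact form of partial orthogonality. We impose it because (2) is a sum of marginal losses, and so rewards marginal association with the outcome whether or not a variable belongs to $\mathcal S$.

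The quantity $B_n$ measures the shrinkage bias on the important variables. In the typical case where $\sigma_y^2$ is of order $s$ and $K$ is fixed, (C4) says that $s\log(np)=o(n)$, and $B_n$ is bounded when $s\log(np)=O(n^{(1-\alpha)/(2-\alpha)})$.

Let $\Sigma$ be the block of $\Sigma_x+\Sigma_u$ indexed by $\mathcal S^c$, and let

$$
r=\mathrm{tr}(\Sigma)/\lambda_{\max}(\Sigma).
$$

**Theorem 1.** *Under (C1)–(C4), there are positive constants $c,C$, depending only on $\alpha$ and $C_0$, such that for all large $n$,*

$$
\mathbb P(\hat{\mathcal Q}_{\rm CV}\ne\mathcal S)\le CK^3(1+B_n)\,r^{-c/K}+1/n .
$$

The covariance matrix $\Sigma$ enters the bound only through $r$. In particular, clusters of perfectly correlated variables, of widely different sizes, are allowed. The next result shows that bounded effective rank always leads to failure.

**Theorem 2.** *Assume (C1)–(C4), with $K$ fixed, $s=o(p)$ and $r$ bounded. Then, for some $c>0$,*

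$$
\liminf_{n\to\infty}\mathbb P\big(|\hat{\mathcal Q}_{\rm CV}\setminus\mathcal S|\ge cp\big)>0 .
$$

Applying Theorem 2 along subsequences and combining it with Theorem 1 gives a complete characterization.

**Corollary 1.** *Assume (C1)–(C4), with $K$ fixed, $s=o(p)$ and $B_n$ bounded. Then*

$$
\mathbb P(\hat{\mathcal Q}_{\rm CV}=\mathcal S)\to1
\quad\Longleftrightarrow\quad r\to\infty
\quad\Longleftrightarrow\quad \lambda_{\max}(\Sigma)=o(p).
$$

Thus five-fold cross-validation is selection consistent exactly when no principal component carries a nonvanishing share of the variance of the observed unimportant covariates.

### 2.2 The number of folds

Suppose that $B_n$ is bounded and $r\to\infty$. Theorem 1 then gives consistency whenever $K\log K\le c'\log r$, for a small constant $c'$. The factor $\log K$ arises from union bounds in the proof, but it cannot be removed.

**Theorem 3.** *There are an absolute constant $\gamma>0$ and numbers $\epsilon_K\to0$ with the following property. For each large $K$, there is a model, not depending on $n$, that satisfies (C1)–(C3) with $s=1$, $C_0=2$ and $r\ge K^{\gamma K}$, and for which*

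$$
\limsup_{n\to\infty}\mathbb P(\hat{\mathcal Q}_{\rm CV}=\mathcal S)\le\epsilon_K .
$$

In each of these models (C4) holds and $B_n\to0$. Hence the largest number of folds that guarantees consistency over all covariance matrices of effective rank at least $r$ is of order $\log r/\log\log r$. The models consist of clusters of duplicated variables on many scales of size. Each scale gives cross-validation a separate chance of being misled.

### 2.3 Capped cross-validation

A pervasive error component makes $r$ bounded even when the true covariates are independent. To protect against this, fix an integer $d\ge s$ and minimize (2), with the same tolerance, over those $\lambda$ for which $|\hat{\mathcal Q}(\lambda)|\le d$. Call the result $\hat{\mathcal Q}_{\rm cap}$. One may take $d=\lfloor n/\log n\rfloor$, as in Fan and Lv (2008). Let $r_x$ be the effective rank of the block of $\Sigma_x$ indexed by $\mathcal S^c$.

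**Theorem 4.** *Under (C1)–(C4), the bound of Theorem 1 holds for $\mathbb P(\hat{\mathcal Q}_{\rm cap}\ne\mathcal S)$, with $r$ replaced by $r_*=\min(r_x,m/d)$.*

This is a data-driven selection guarantee with no assumption on the correlation of the measurement errors. For fixed $K$, it gives consistency when $B_n$ is bounded and $r_*\to\infty$. If $\sigma_y^2$ is of order $s$ and $\log r_*/\log n\to\infty$, it gives consistency throughout the range $s\log(np)=o(n)$.

Theorem 4 also describes how the uncapped procedure fails. An unconstrained minimizer that respects the cap is also a constrained minimizer. Therefore, if $K$ is fixed, $B_n$ is bounded and $r_x\to\infty$, then for every sequence $d=o(p)$ with $d\ge s$,

$$
\mathbb P\big(\hat{\mathcal Q}_{\rm CV}\ne\mathcal S,\ |\hat{\mathcal Q}_{\rm CV}|\le d\big)\to0 .
$$

Whatever the correlation of the errors, cross-validation returns either exactly $\mathcal S$ or a nonvanishing fraction of all the variables.

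## 3 Homogeneous measurement errors

For homogeneous errors, the probability of failure has an explicit lower bound. Suppose that on $\mathcal S^c$ we have $v_j=1$, and that $\Sigma_u$ has diagonal elements $a$ and off-diagonal elements $b$, for fixed $0<b\le a$. Then $\rho=b/(1+a)$ is the share of the observed variance due to the common error.

**Proposition 1.** *In this setting, assume (C1)–(C4), with $K$ fixed, $s=o(p)$ and $r_x\to\infty$. Then, with independent chi-squared variables,*

$$
\liminf_{n\to\infty}\mathbb P(\hat{\mathcal Q}_{\rm CV}\ne\mathcal S)\ge
\mathbb P\left\{\chi_1^2>\frac{K(1-\rho)}{(K-1)\rho}+\frac{2K-1}{(K-1)^2}\chi^2_{K-1}\right\}. \tag{3}
$$

The homogeneous errors simulated by Nghiem et al. (2023) have $a=0.4$ and $b=0.2$, so $\rho=1/7$. With $K=5$, the right side of (3) is about $0.002$. An event of this probability can easily be missed in 500 replications. The comparison is only indicative, since (3) is a lower bound and their autoregressive design does not satisfy (C3) exactly. For $\rho=1/2$, the bound rises to about $0.09$.

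## 4 Conclusion

This paper characterizes the covariance structures under which cross-validated PMSc is selection consistent. With a fixed number of folds and bounded shrinkage bias, diverging effective rank is necessary and sufficient. Up to order $\log r/\log\log r$ folds may be used, and a cap on the screening set removes all conditions on the correlation of the measurement errors.

Our proofs use normality and exact orthogonality between the outcome and the unimportant covariates. Future work could relax both, possibly by replacing the Gaussian perturbation in Lemma 2 with resampling of observations. We have not optimized the constants or the dependence on $B_n$.

# Appendix

## A Technical proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $C_0$ and may change from line to line. We write $\delta=\delta_n$ and take $n$ large. We use three standard Gaussian facts.

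**(B1)** An $\ell$-Lipschitz function of a standard normal vector is sub-Gaussian about its mean, with variance proxy $\ell^2$ (Wainwright, 2019, Theorem 2.26).

**(B2)** Let $Z,Z'$ be iid $N(0,\Gamma)$ with all $\Gamma_{jj}\le1$, and put $Z_\phi=Z\cos\phi+Z'\sin\phi$. Then

$$
\mathbb P\big(\,|\,\|Z_\phi\|_\infty-\|Z\|_\infty|>x\big)\le2e^{-x^2/(2\phi^2)} .
$$

This is the Maurey–Pisier argument (Pisier, 1986). The difference is the integral over $\psi\in[0,\phi]$ of one signed coordinate of $dZ_\psi/d\psi$. The coordinate and sign are determined by $Z_\psi$, which is independent of that derivative. Jensen's inequality then gives variance proxy $\phi^2$.

**(B3)** For a bivariate normal pair with correlation $\varrho$, a function of the first variable and a function of the second have correlation at most $|\varrho|$ in absolute value (Gebelein, 1941).

### A.1 Preliminary lemmas

Put $\kappa=(1-\alpha)/(2-\alpha)$. We parametrize $\lambda$ by the threshold $t\ge0$ through $\lambda=(2\kappa t)^{2-\alpha}/(1-\alpha)$. Let $\eta_t(x)$ minimize $u^2-2xu+\lambda|u|^\alpha$, with ties resolved in favor of zero. The threshold in the next lemma is the one used by Huang et al. (2008).

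**Lemma 1.** *If $V_j>0$, then $\hat\beta_j(\lambda)=V_j^{\kappa-1}\eta_t(T_j)$, where $T_j=\hat\xi_j/V_j^\kappa$. The function $\eta_t$ is odd, vanishes exactly on $[-t,t]$, and satisfies $\eta_{bt}(bx)=b\eta_t(x)$ for $b>0$. For $x>t$,*

$$
2\kappa x\le\eta_t(x)\le x,\qquad x-\eta_t(x)=\tfrac12\alpha\lambda\,\eta_t(x)^{\alpha-1},\qquad 1\le\eta_t'(x)\le2 .
$$

*Consequently, for $x\neq0$,*

$$
|x-\eta_t(x)|\ge c|x|\min(1,t/|x|)^{2-\alpha}. \tag{4}
$$

*Proof.* The first claim follows by substituting $b=V_j^{\kappa-1}u$ in the objective, and the scaling property follows similarly. For $x>0$, the minimizer is nonzero exactly when $\inf_{u>0}(u+\lambda u^{\alpha-1})<2x$, that is, when $x>t$. The middle identity is the stationarity equation. Combining it with $u+\lambda u^{\alpha-1}\le2x$ gives $u\ge2\kappa x$. On $u>2\kappa t$, the map $u\mapsto u+\alpha\lambda u^{\alpha-1}/2$ has derivative in $[1-\alpha/2,1]$, which bounds $\eta_t'$. Finally, (4) follows from stationarity and $\eta_t(x)\le x$. ∎

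The next lemma is the main tool. It says that the approximate subgradients of a function at a Gaussian point cannot align well with an independent copy of that point. The function need not be Lipschitz. The proof uses the conditionally iid construction of Besag and Clifford (1989) and the factor-two bound for averaged $p$-values of Meng (1994).

**Lemma 2.** *Let $Z,Z'$ be iid $N(0,\Gamma)$ in $\mathbb R^m$, let $H:\mathbb R^m\to\mathbb R$ be continuous, and let $0<\theta<1$ and $x>0$. Let $\mathcal A(z)$ be the set of vectors $a$ with $a^\top z>0$ such that*

1. $H(z')\ge H(z)+a^\top(z'-z)-\theta^2a^\top z$ *for all $z'$;*
2. $x\,(a^\top\Gamma a)^{1/2}\le\theta\,a^\top z$.

*Then*

$$
\mathbb P\{a^\top Z'>4\theta\,a^\top Z\text{ for some }a\in\mathcal A(Z)\}\le3e^{-x^2/2}.
$$

*Proof.* Let $G=\sup_{a\in\mathcal A(Z)}a^\top Z'/a^\top Z$ and $\bar G=\mathbb E(G\mid Z)$, both equal to $-\infty$ if $\mathcal A(Z)$ is empty. Put $b=e^{-x^2/2}$. By property 2 and (B1), on the event that $\mathcal A(Z)$ is nonempty,

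$$
\mathbb P(G>\bar G+\theta\mid Z)\le b,\qquad \mathbb P(G<\bar G-\theta\mid Z)\le b .
$$

It therefore suffices to show that $\mathbb P(\bar G>3\theta)\le2b$.

Let $\tilde Z=\varrho Z+\theta Z'$, where $\varrho=(1-\theta^2)^{1/2}\ge1-\theta^2$. By property 1, every $a\in\mathcal A(Z)$ satisfies

$$
H(\tilde Z)-H(Z)\ge\theta\,(a^\top Z'-2\theta\,a^\top Z).
$$

Thus $G>2\theta$ implies $H(\tilde Z)>H(Z)$. It follows that $\bar G>3\theta$ implies

$$
P^*:=\mathbb P\{H(\tilde Z)\le H(Z)\mid Z\}\le b .
$$

The law of $P^*$ depends only on the joint law of $(Z,\tilde Z)$. We may realize this pair as $\sqrt\varrho\,G_0+\sqrt{1-\varrho}\,G_i$ for $i=1,2$, where $G_0,G_1,G_2$ are iid $N(0,\Gamma)$. Given $G_0$, the two vectors are iid. Hence $P_0=\mathbb P\{H(\tilde Z)\le H(Z)\mid Z,G_0\}$ satisfies $\mathbb P(P_0\le u)\le u$ for all $u\ge0$. Since $P^*=\mathbb E(P_0\mid Z)$, Jensen's inequality gives

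$$
b\,\mathbb P(P^*\le b)\le\mathbb E(2b-P^*)_+\le\mathbb E(2b-P_0)_+\le2b^2 . \qquad ∎
$$

The following second-moment bound is of the type studied by Azriel and Schwartzman (2015).

**Lemma 3.** *Let $Z\in\mathbb R^m$ be the sum of an $N(0,\Gamma^\circ)$ vector and an independent vector. Suppose that $c\le\Gamma^\circ_{jj}\le1$ and $\lambda_{\max}(\Gamma^\circ)\le Cm/r$. There are constants $c_1,c',C'>0$ such that, for $L=c_1\sqrt{\log r}$ and large $r$, with probability at least $1-C'r^{-1/4}$,*

$$
|\{j:|Z_j|>2\}|\ge c'm,\qquad |\{j:|Z_j|>2L\}|\ge mr^{-1/8}. \tag{5}
$$

*Proof.* Condition on the second vector. The number of $j$ with $|Z_j|>u$ has mean at least $m\bar\Phi(u/\sqrt c)$. Let $R$ be the correlation matrix of $\Gamma^\circ$. By (B3), the variance of this number is at most

$$
\sum_{j,l}|R_{jl}|\le m\{m\lambda_{\max}(R)\}^{1/2}=O(m^2r^{-1/2}).
$$

Choose $c_1$ so that $\bar\Phi(2L/\sqrt c)\ge2r^{-1/8}$, and apply Chebyshev's inequality. ∎

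The last lemma says that a large Gaussian maximum is nearly attained many times. Ding et al. (2015) prove related results on multiple peaks.

**Lemma 4.** *Let $Z\sim N(0,\Gamma)$ with all $\Gamma_{jj}\le1$, and let $0<\psi\le1/2$ and $L>0$. Put $M=\|Z\|_\infty$ and $J=\{j:|Z_j|\ge(1-2\psi^2)M\}$. Then*

$$
\mathbb P\big(M\ge2L,\ |J|\le e^{\psi^2L^2/16}\big)\le6e^{-\psi^2L^2/128}.
$$

*Proof.* By (B2), both $\|Z_\psi\|_\infty$ and $\|Z_{2\psi}\|_\infty$ are within $\psi^2L/4$ of $M$, except with probability $4e^{-\psi^2L^2/128}$. Suppose that this holds and that $M\ge2L$, so that $\psi^2L/4\le\psi^2M/8$. Let $j$ attain $\|Z_\psi\|_\infty$. The identity $Z=2Z_\psi\cos\psi-Z_{2\psi}$ gives

$$
|Z_j|\ge\{2(1-\psi^2/8)\cos\psi-(1+\psi^2/8)\}M\ge(1-2\psi^2)M ,
$$

so $j\in J$. Also $|Z_j'|\sin\psi\ge(1-\psi^2/8-\cos\psi)M\ge\psi^2M/4$. Hence $\max_{j\in J}|Z'_j|\ge\psi L/2$. Given $Z$, this has probability at most $2|J|e^{-\psi^2L^2/8}$, and the result follows. ∎

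### A.2 Proof of Theorem 1

We may assume that $r$ exceeds any given constant, since otherwise the bound is trivial. Write $\mathrm{CV}=\mathrm{CV}_{\mathcal S}+\mathrm{CV}_0$ for the parts of (2) with $j\in\mathcal S$ and $j\notin\mathcal S$.

Let $q(I)=|I|^{-1}\sum_{i\in I}y_i^2$. By (C2) and (C3), $\sigma_y\ge c$. Bernstein's inequality and a union bound give an event $\mathcal E$, of probability at least $1-1/n$, on which

$$
|\hat\xi_j(I)-\xi_j|+|V_j(I)-v_j|+|q(I)/\sigma_y^2-1|\le C\delta\sqrt{n/|I|}
$$

for every $j$, whenever $I$ is a fold, the complement of a fold, or the full sample. Choose $t_1=C\delta$ so that, on $\mathcal E$, all $|T_j|$ and $|T_j^{(-k)}|$ with $j\notin\mathcal S$ are at most $t_1$. The corresponding $\lambda_1$ is $O(\delta^{2-\alpha})$. On $\mathcal E$ we have $\mathrm{CV}_0(\lambda)=0$ for $\lambda\ge\lambda_1$, and $\hat{\mathcal Q}(\lambda_1)=\mathcal S$.

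**Step 1: the important variables.** Work on $\mathcal E$, fix $j\in\mathcal S$, and suppress the index $j$. Put

$$
\gamma_k=\hat\xi^{(-k)}/V^{(-k)},\qquad b_k=\gamma_k-\hat\beta^{(-k)}(\lambda),\qquad e_k=V^{(k)}\gamma_k-\hat\xi^{(k)} .
$$

Then $e_k=O(\sqrt K\delta)$, and variable $j$ contributes

$$
K^{-1}\sum_k\{V^{(k)}b_k^2-2b_ke_k\} \tag{6}
$$

to $\mathrm{CV}_{\mathcal S}(\lambda)-\mathrm{CV}_{\mathcal S}(0)$. Let $\gamma_0=\hat\xi/V$. Because the folds have equal size, $e_k=KV(\gamma_k-\gamma_0)$ and $\sum_kV^{(-k)}(\gamma_k-\gamma_0)=0$. Hence

$$
K^{-1}\sum_ke_k=\sum_k(V-V^{(-k)})(\gamma_k-\gamma_0)=O(K\delta^2).
$$

For $\lambda\le\lambda_1$, Lemma 1 gives $b_k=O(\lambda)=O(\delta)$. Stationarity then gives $b_k=\lambda\{\ell+O(\delta)\}$, where $\ell$ is bounded and does not depend on $k$. Thus (6) is $O(\lambda^2+K\lambda\delta^2)$, and

$$
\sup_{\lambda\le\lambda_1}|\mathrm{CV}_{\mathcal S}(\lambda)-\mathrm{CV}_{\mathcal S}(0)|\le CKs\delta^{4-2\alpha}=CKB_n\sigma_y^2/n . \tag{7}
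$$

If $\hat{\mathcal Q}(\lambda)$ omits an important variable, then $t\ge c$, so $\mathrm{CV}_0(\lambda)=0$. By (4), $|b_k|\ge c$ for all $j\in\mathcal S$ and all $k$, and so $\mathrm{CV}(\lambda)\ge\mathrm{CV}_{\mathcal S}(0)+cs$. The bound (7) is $o(s)$, so this $\lambda$ is not chosen. Therefore $\hat{\mathcal Q}_{\rm CV}\supseteq\mathcal S$ on $\mathcal E$.

If the inclusion is strict, comparison with $\lambda_1$ shows that the chosen threshold $\hat t$ satisfies

$$
\hat t<\max_{j\notin\mathcal S}|T_j|,\qquad \mathrm{CV}_0(\hat\lambda)\le CK(1+B_n)\sigma_y^2/n . \tag{8}
$$

**Step 2: standardization.** From now on $j$ ranges over $\mathcal S^c$, and we condition on $\mathbf y$. By (C1) and (C3), these columns of $\mathbf W$ are independent of $\mathbf y$. Put $\omega^2=\max_jv_j^{-2\kappa}\Sigma_{jj}$ and

$$
Z_j(I)=\frac{\sum_{i\in I}W_{ij}y_i}{\omega v_j^\kappa(\sum_{i\in I}y_i^2)^{1/2}} .
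$$

Each $Z(I)$ has the same law $N(0,\Gamma)$, with $c\le\Gamma_{jj}\le1$ and $\lambda_{\max}(\Gamma)\le Cm/r$. Disjoint sets $I$ give independent vectors.

Fix $k$, and write $Z=Z^{(-k)}$ and $Z'=Z^{(k)}$. Define

$$
\tau=\frac{\omega\sigma_y}{\sqrt{n-n/K}},\qquad h=\frac t\tau,\qquad Y_j=\frac{T_j^{(-k)}}\tau,\qquad \pi_j=v_j^\kappa(V_j^{(-k)})^{\kappa-1}.
$$

There are deterministic weights $w_j\in[c,C]$ and a deterministic $\epsilon=O(\delta)=o(1/K)$ such that, on $\mathcal E$,

$$
|Y_j-Z_j|\le\epsilon|Z_j|,\qquad (1-\epsilon)w_j\le\pi_j\le w_j .
$$

By Lemma 1, $\mathrm{CV}_0(\lambda)=\tau^2K^{-1}\sum_kF_k(h)$, where

$$
F_k(h)=\sum_jV_j^{(k)}(V_j^{(-k)})^{2\kappa-2}\eta_h(Y_j)^2-2\varrho_k\sum_j\pi_j\eta_h(Y_j)Z_j' . \tag{9}
$$

Here $\varrho_k=\{(K-1)q^{(k)}\}^{1/2}/\sigma_y$, which is at most $2\sqrt K$ on $\mathcal E$.

**Step 3: a bound for all thresholds at once.** Let $L=c_1\sqrt{\log r}\ge2$ and $\theta=c_2/\sqrt K$, where the small constant $c_2$ is fixed below. For large $n$, $\epsilon\le\theta^2/10$. For $u\ge0$, define $a=a(u)$ by

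$$
a_j=\pi_j\,\mathrm{sgn}(Z_j)\,1\{j\in A\},\qquad A=\{j:|Y_j|>u\}.
$$

We claim that, outside an event of probability $C\theta^{-3}e^{-\theta^2L^2/64}$, the inequality

$$
a(u)^\top Z'\le4\theta\,a(u)^\top Z \tag{10}
$$

holds on $\mathcal E$ for all $u\ge L$. If $Z$ also satisfies (5), we claim that it holds for all $u\ge0$.

We may assume that $A$ is nonempty. In both cases, for a constant $C_1\ge2$,

$$
\|a\|_1\le C_1a^\top Z,\qquad (a^\top\Gamma a)^{1/2}\le\frac{2a^\top Z}{\max(u,L)} . \tag{11}
$$

To see this, note that $|Z_j|\ge u/2$ on $A$ and that $(a^\top\Gamma a)^{1/2}\le\|a\|_1$. This proves the first inequality for $u\ge1$ and the second for $u\ge L$. For $u<1$, (5) gives $a^\top Z\ge cm$, while $\|a\|_1\le Cm$. For $u<L$, (5) gives $a^\top Z\ge cLmr^{-1/8}$, while $(a^\top\Gamma a)^{1/2}\le Cmr^{-1/2}$. Since $r$ is large, (11) follows.

Put $\zeta=\theta^2/(2C_1)$, and let $g$ be the least element of $\{0,\zeta,2\zeta,\ldots\}$ with $g\ge u/(1-\epsilon)$. Define

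$$
H_g(z)=\sum_jw_j(|z_j|-g)_+ .
$$

Every $j$ with $|Z_j|>g$ belongs to $A$. Every $j\in A$ satisfies $g\le\zeta+(1+3\epsilon)|Z_j|$. Also $w_j\le(1+2\epsilon)\pi_j$. These three facts give

$$
H_g(Z)\le\sum_{j\in A}\pi_j(|Z_j|-g)+5\epsilon\,a^\top Z+\zeta\|a\|_1
\le\sum_{j\in A}\pi_j(|Z_j|-g)+\theta^2a^\top Z .
$$

On the other hand, for every $z'$,

$$
H_g(z')\ge\sum_{j\in A}\pi_j\{\mathrm{sgn}(Z_j)z_j'-g\}=a^\top(z'-Z)+\sum_{j\in A}\pi_j(|Z_j|-g).
$$

Thus $a$ has property 1 of Lemma 2 for the deterministic function $H_g$. Since $\max(g,L)\le2\max(u,L)$, (11) gives property 2 with $x=\theta\max(g,L)/4$. We apply Lemma 2 at every grid point $g$. The total probability of failure is at most

$$
3\sum_g e^{-\theta^2\max(g,L)^2/32}\le C\zeta^{-1}(L+\theta^{-1})e^{-\theta^2L^2/32}\le C\theta^{-3}e^{-\theta^2L^2/64},
$$

which proves the claim.

By Lemma 1, $|\eta_h(x)|=\int1\{|x|>u\}\,\mu_h(du)$ for a nonnegative measure $\mu_h$ on $[h,\infty)$. Integrating (10) with respect to $\mu_h$ gives

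$$
\sum_j\pi_j\eta_h(Y_j)Z_j'\le4\theta\sum_j\pi_j|\eta_h(Y_j)|\,|Z_j|\le C\theta\sum_j\eta_h(Y_j)^2 .
$$

We now fix $c_2$ small enough that (9) yields

$$
F_k(h)\ge c\sum_j\eta_h(Y_j)^2 . \tag{12}
$$

By Lemma 3 and a union bound over the folds, (12) holds on $\mathcal E$ for all $k$ and all $h\ge0$, outside an event of probability $CK^{5/2}r^{-c/K}$. For later use, note that (12) for $h\ge L$ used neither (5) nor the bound on $\lambda_{\max}(\Gamma)$.

**Step 4: one false positive forces many in a training sample.** Take $k=1$ and $M=\|Z\|_\infty$. By (5), $M\ge2L$. The full-sample vector is $Z_\phi$, where $\sin^2\phi=q^{(1)}/(Kq)$. For any $\mathbf y$ compatible with $\mathcal E$, we have $\phi\le3/\sqrt K$. By (B2), $\|Z_\phi\|_\infty\le M+L/(4K)$ except with probability $2e^{-cL^2/K}$. On $\mathcal E$, this gives

$$
\frac{\max_j|T_j|}\tau\le\{1+O(\delta)\}\sqrt{1-\frac1K}\,\Big(1+\frac1{8K}\Big)M\le\Big(1-\frac1{4K}\Big)M .
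$$

Apply Lemma 4 with $\psi^2=1/(16K)$. Outside an event of probability $6r^{-c/K}$, at least $r^{c/K}$ indices satisfy

$$
|Y_j|\ge(1-\epsilon)\Big(1-\frac1{8K}\Big)M>\Big(1-\frac1{4K}\Big)M\ge1 .
$$

If (8) holds, each of these indices has $|Y_j|>\hat t/\tau$, and hence $|\eta_{\hat t/\tau}(Y_j)|\ge2\kappa$. By (12), the other folds contribute nonnegative amounts, so

$$
\mathrm{CV}_0(\hat\lambda)\ge c\tau^2r^{c/K}/K .
$$

Since $\tau^2$ is of order $\sigma_y^2/n$, this contradicts (8) unless $r^{c/K}\le CK^2(1+B_n)$. In that case the asserted bound is trivial. Adding the exceptional probabilities completes the proof. ∎

### A.3 Proof of Theorem 2

In this proof, constants may also depend on $K$ and on the bound for $r$, but not on the number $G$ introduced below. Put $\tau_0=\sigma_y/\sqrt n$.

On $\mathcal E$, the quantity $|e_k|$ in (6) is at most a constant times the sum of the absolute estimation errors of $\hat\xi^{(k)}$, $V^{(k)}$, $\hat\xi^{(-k)}$ and $V^{(-k)}$. Each of these errors has second moment $O(\tau_0^2)$. Minimizing (6) over the $b_k$ therefore gives

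$$
\mathrm{CV}_{\mathcal S}(0)-\inf_\lambda\mathrm{CV}_{\mathcal S}(\lambda)=O_P(s\tau_0^2). \tag{13}
$$

Since $s=o(m)$, it follows that

$$
\mathrm{CV}_0(\hat\lambda)\le\mathrm{CV}_0(0)+o_P(m\tau_0^2). \tag{14}
$$

All vectors below are indexed by $\mathcal S^c$. Let $a$ be a leading eigenvector of $\Sigma$ with $\|a\|_2^2=\lambda_{\max}(\Sigma)$. Then $a_j^2\le C_0$ and $\|a\|_2^2\ge cm$. Hence, for some $c_3>0$, at least $c_3m$ indices have $|a_j|\ge c_3$.

Given $\mathbf y$, decompose $\hat\xi^{(k)}/\tau_0=g_ka+R_k$ with $R_k$ orthogonal to $a$. The $g_k$ and $R_k$ are all independent, and $g_k\sim N(0,Kq^{(k)}/\sigma_y^2)$. For $\mathbf y$ compatible with $\mathcal E$, we also have $\mathbb E(\|R_k\|_2^2\mid\mathbf y)\le Cm$. Thus, for any fixed $G>0$, the event

$$
g_k\in[G,G+1]\ \text{ for all }k,\qquad \sum_k\|R_k\|_2^2\le Cm
$$

has probability bounded away from zero. We work on its intersection with $\mathcal E$ and with the event that the remainder in (14) is at most $m\tau_0^2$. There, each of $\hat\xi$, $\hat\xi^{(k)}$ and $\hat\xi^{(-k)}$ is within $C\tau_0\sqrt m$ of $\tau_0Ga$ in $\ell_2$ norm.

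Up to a term that does not depend on $\lambda$, the function $\mathrm{CV}_0$ equals

$$
\Psi(\lambda)=K^{-1}\sum_k\sum_jV_j^{(k)}\{\hat\beta_j^{(-k)}(\lambda)-\hat\xi_j^{(k)}/V_j^{(k)}\}^2 .
$$

For large $n$, $\Psi(0)\le Cm\tau_0^2(1+G^2\delta^2)\le Cm\tau_0^2$. Hence $\Psi(\hat\lambda)\le Cm\tau_0^2$, and the triangle inequality gives

$$
\|\hat\beta^{(-1)}(\hat\lambda)-\hat\beta^{(-1)}(0)\|_2^2\le Cm\tau_0^2 .
$$

By (4),

$$
\sum_j(\hat\xi_j^{(-1)})^2\,1\{|T_j^{(-1)}|\le4\hat t\}\le Cm\tau_0^2 .
$$

Among the indices with $|a_j|\ge c_3$, all but $Cm/G^2$ have both $\hat\xi_j/(\tau_0Ga_j)$ and $\hat\xi_j^{(-1)}/(\tau_0Ga_j)$ in $[1/2,3/2]$. By the last display, all but a further $Cm/G^2$ also have $|T_j^{(-1)}|>4\hat t$. Each remaining index satisfies

$$
|T_j|\ge\{1/3-o(1)\}|T_j^{(-1)}|>\hat t ,
$$

and so is selected. For large $G$, at least $c_3m/2$ indices remain. ∎

### A.4 Proof of Theorem 3

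Take $v_j=\sigma_j^2=\sigma^2=1$ and $y_i=X_{i1}+\varepsilon_i$. Divide the unimportant variables into blocks that are independent of each other and of variable 1. Within a block, let the true covariates coincide and let the measurement errors coincide.

Fix the model and $K$, and let $n\to\infty$. Measure covariances and thresholds in units of $(2\sigma_y^2/n)^{1/2}$, and measure (2) in units of $2\sigma_y^2/n$. All corrected variances tend to 1. The fold covariances of a block converge in law to iid $N(0,K)$ variables $\nu_1,\ldots,\nu_K$, independently across blocks. The full-sample statistic converges to their mean $z\sim N(0,1)$. The training statistics converge to $z+D_k$, where $D_k=(z-\nu_k)/(K-1)$. The $D_k$ are independent of $z$, sum to zero, and have variance $1/(K-1)$.

At a fixed threshold $h$, the contribution to (2) of each variable in the block converges to

$$
f_h=\frac1K\sum_k\eta_h(z+D_k)\{\eta_h(z+D_k)-2z\}+\frac{2(K-1)}K\sum_k\eta_h(z+D_k)D_k .
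$$

Call the block *active* at $h$ if $\max_k|z+D_k|>h$, and let $P(h)$ be the probability of this event. An inactive block has $f_h=0$.

**Step 1: a single block.** Let $0<\gamma<1$. Suppose that $K\to\infty$, $h\to\infty$ and $h^2\le5\gamma K\log K$. In this step $C$ is an absolute constant. Put $\Delta=\max_k|D_k|$ and $b=2(\log K/K)^{1/2}$. For large $K$, $\mathbb E\Delta\le b$.

The normal hazard rate is increasing, and is at most $2h$ at any $h\ge1$. Together with (B1), this gives

$$
P(h)\le2\,\mathbb E\bar\Phi(h-\Delta)\le2\bar\Phi(h)\,\mathbb Ee^{2h\Delta}\le2\bar\Phi(h)e^{2hb+2h^2/(K-1)}\le2\bar\Phi(h)K^{C\sqrt\gamma}.
$$

With probability tending to one, $\Delta\le b$ and $\sum_kD_k^2\le2$. Independently, $z>h+b$ with probability at least $\bar\Phi(h)e^{-2(h+b)b}\ge\bar\Phi(h)K^{-C\sqrt\gamma}$. On these events, all $z+D_k$ exceed $h$. By Lemma 1, the first term of $f_h$ is then at most $-2\kappa h^2$. Moreover,

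$$
\sum_k\eta_h(z+D_k)D_k=\sum_k\{\eta_h(z+D_k)-\eta_h(z)\}D_k\le2\sum_kD_k^2\le4 .
$$

Thus $f_h\le8-2\kappa h^2\le-1$. For a small absolute constant $\gamma$ and all large $K$, we conclude that

$$
\mathbb P(f_h\le-1)\ge4K^{-1/4}P(h). \tag{15}
$$

**Step 2: many levels.** Let $Q=\lceil\sqrt K\rceil$. For $l=1,\ldots,Q$, define $h_l$ by $P(h_l)=K^{-\gamma K-2l}$, and let level $l$ consist of $N_l=\lceil1/P(h_l)\rceil$ blocks. Since $2\bar\Phi(h)\le P(h)\le2Ke^{-h^2/4}$, Step 1 applies to every $h_l$.

Let $E_l$ be the event that exactly one block of level $l$ is active at $h_l$, and that this block has $f_{h_l}\le-1$. By (15),

$$
\mathbb P(E_l)=N_l\,\mathbb P(f_{h_l}\le-1)\{1-P(h_l)\}^{N_l-1}\ge K^{-1/4}.
$$

These events are independent, so one of them occurs with probability at least $1-\exp(-K^{1/4})$. Also, except with probability $4QK^{-2}$, there is no $l$ for which a block of an earlier level is active at $h_l$.

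**Step 3: the block sizes.** Choose $h^*$ so that, with probability at least $1-1/K$, no block of any level is active at $h^*$. Then add enough singleton blocks that, with probability at least $1-1/K$, one of them has $|z|>h^*$.

Choose $A\ge1$ so large that the following three bounds hold together with limiting probability at least $1-1/K$:

- the sum of $\sup_h|f_h|$ over all blocks is less than $A$;
- the sum of $K^{-1}\sum_k\nu_k^2$ over the singletons is less than $A$;
- the left side of (13) is less than $A$, in the present units.

None of these quantities depends on the block sizes. Give each block of level $l$ the size $m_l=(5A)^{Q+1-l}$, and put $m_{Q+1}=1$. Then $r\ge N_1\ge K^{\gamma K}$.

Suppose that $E_l$ and the other events above occur. The limit of $\mathrm{CV}_0$ at $h_l$ is then at most $-m_l+Am_{l+1}\le-4A$. The important variable adds $o_P(1)$ to $\mathrm{CV}-\mathrm{CV}_{\mathcal S}(0)$ at this threshold, by (7) and $B_n\to0$. At thresholds $h\ge h^*$, only the singletons and the important variable contribute. Completing the square in (2) shows that $\mathrm{CV}-\mathrm{CV}_{\mathcal S}(0)>-2A$ at all such thresholds.

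These comparisons involve finitely many statistics, and each $f_{h_l}$ is almost surely continuous at the limiting fold covariances. They therefore pass to the limit $n\to\infty$, with $-3A$ in place of $-4A$. Outside an event whose limiting probability tends to zero with $K$, the chosen threshold is below $h^*$, and an unimportant singleton is selected. ∎

### A.5 Proof of Theorem 4

We may assume that $r_*$ is large. Given $\mathbf y$, each $Z(I)$ is the sum of independent Gaussian vectors arising from $\mathbf X$ and from $\mathbf U$. The first has variances in $[c,1]$ and largest covariance eigenvalue at most $Cm/r_*$. Lemma 3 therefore applies with $L=c_1\sqrt{\log r_*}$.

Apply that lemma to the full sample. On $\mathcal E$, except with probability $Cr_*^{-1/4}$, at least $mr_*^{-1/8}>d$ unimportant variables have $|T_j|>\tau L$. Every $\lambda$ that respects the cap then has $h>L$. Hence (12) is available for all such $\lambda$, with no condition on $\lambda_{\max}(\Gamma)$.

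The value $\lambda_1$ respects the cap because $d\ge s$, so Step 1 of Appendix A.2 is unchanged. Lemma 3 applied to $Z^{(-1)}$ gives $M\ge2L$, which is all that Step 4 requires from (5). The proof of Theorem 1 now applies with $r_*$ in place of $r$, simultaneously for all approximate minimizers over the capped range. ∎

### A.6 Proof of Proposition 1

Separate each fold covariance into the part due to the common error and an independent remainder. The covariance matrix of the remainder has diverging effective rank. Thus, after standardization, its first and second empirical moments across $j$ converge in probability to their expectations. The corrected variances converge uniformly to 1.

In the notation of Appendix A.4,

$$
f_0=-z^2+(2K-1)K^{-1}\sum_kD_k^2 ,
$$

which has mean $K/(K-1)$. It follows that

$$
\frac{n\,\mathrm{CV}_0(0)}{m(1+a)\sigma_y^2}\ \xrightarrow{\ d\ }\ \frac{K(1-\rho)}{K-1}+\rho\left\{-\chi_1^2+\frac{2K-1}{(K-1)^2}\chi_{K-1}^2\right\}.
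$$

By (14), $\liminf_n\mathbb P\{\mathrm{CV}_0(\hat\lambda)<0\}$ is at least the right side of (3).

Let $L=c_1\sqrt{\log r_x}$. With probability tending to one, (12) gives $\mathrm{CV}_0\ge0$ at all thresholds $t\ge\tau L$, and Lemma 3 gives an unimportant variable with $|T_j|>\tau L$. On this event, $\mathrm{CV}_0(\hat\lambda)<0$ implies that this variable is selected. ∎
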